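\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{openproblem}{Open Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\ERM}{ERM}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\key}{key}

\title{When Is One More Sample Really Better?\\ On Dominating Empirical Revenue Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical Revenue Maximization (ERM) posts the price that is best for the samples at hand. Babaioff, Gonczarowski, Mansour, and Moran showed that a second sample raises the worst-case guarantee of ERM over regular distributions, yet can lower its revenue on a given distribution. We ask whether an additional sample can be put to use without any such risk: is there an algorithm with $n+1$ samples that earns at least as much as ERM with $n$ samples on \emph{every} distribution, and more on some? We answer this question for every $n$, among distributions with finite optimal revenue.

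Over atomless distributions the answer is yes. We give an explicit randomized algorithm whose gain over ERM is the expectation of a square, and is positive on every atomless regular distribution on which ERM is not already optimal. The construction extends to the empirical Myerson auction for any number of independent bidders with atomless values. Over all distributions the answer is no: the only way to use $n+1$ samples without ever losing is to discard one of them. Two additional samples, however, always suffice. Finally, over regular distributions that may have an atom at the top of their support, the answer is yes for every $n\ge2$ and no for $n=1$.
\end{abstract}

\section{Introduction}

A seller who offers one item to one buyer, and who knows the distribution $F$ of the buyer's value, should post the price with the highest expected revenue \citep{Myerson81}. Call this revenue $\OPT(F)$. A seller who only has $n$ independent samples from $F$ can apply the same recipe to the empirical distribution. This is \emph{Empirical Revenue Maximization} (ERM), and we write $\ERM(F,n)$ for its expected revenue. With a single sample, ERM posts that sample, and earns at least half of $\OPT(F)$ if $F$ is regular \citep{DRY10}. With many samples, close relatives of ERM are nearly optimal \citep{CR14,HMR18}.

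\citet{BGMM18} began the study of the range in between by asking whether two samples are really better than one. They gave two answers. In the worst case, two samples are better: $\ERM(F,2)>0.509\cdot\OPT(F)$ for all regular $F$. On a given distribution they need not be: some regular $F$ has $\ERM(F,2)<\ERM(F,1)$. Later work has sharpened the first answer \citep{DZ20,ABB22}. But a seller faces one distribution, and a better worst case does not tell her that she will earn more. The second answer leaves open whether the loss is a defect of ERM, or a risk that comes with any attempt to profit from the new sample.

This paper settles that question for every $n$. Call an algorithm \emph{safe} on a class of distributions if it earns at least $\ERM(F,n)$ on every $F$ in the class. Say that it \emph{dominates} ERM with $n$ samples if it is safe and earns strictly more on some $F$ in the class. Ignoring the additional sample is safe, and the issue is whether anything better is. Three natural versions of the question have negative answers.

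\paragraph{Problem 1: Can an algorithm with $n+1$ samples dominate ERM with $n$ samples over all distributions?}
No, for every $n$. Up to the order of its inputs, there is exactly one algorithm with $n+1$ samples that is safe on all finitely supported distributions: delete a random sample and run ERM. The same holds with guarded ERM in place of ERM.

\paragraph{Problem 2: Can two samples dominate one over regular distributions, if these may have an atom at the top of their support?}
No. This class contains the triangular revenue curves that are customary in the literature. Every two-sample algorithm that earns more than the one-sample algorithm somewhere in the class earns less somewhere else in it.

\paragraph{Problem 3: Can a deterministic algorithm, given any fixed number of samples, be safe on all distributions and gain on an atomless one?}
No. Such an algorithm earns exactly $\ERM(F,n)$ on every atomless $F$.

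\medskip
All three proofs rely on atoms, whereas the model of \citet{BGMM18} is atomless. Our main result is that, without atoms, one more sample can always be used safely and profitably. Safety does not even require regularity. Here and throughout, values are positive and $\OPT(F)$ is finite, and $\Rev(B,F)$ denotes the expected revenue of an algorithm $B$.

\begin{theorem}\label{t:main}
For every $n\ge1$ there is a randomized pricing algorithm $B$ with $n+1$ samples such that $\Rev(B,F)\ge\ERM(F,n)$ for every atomless $F$. The inequality is strict whenever $F$ is also regular and $\ERM(F,n)<\OPT(F)$. For $n\ge2$, both statements remain true if $F$ is allowed an atom at the top of its support.
\end{theorem}

For $n=1$ the algorithm fits in two sentences. \emph{Given samples $x\le y$, post $x$ with probability $x/y$. Otherwise, toss a fair coin between posting $y$ and posting a price whose reciprocal is uniform on $[1/y,1/x]$.} Writing $R(p)$ for the expected revenue of the price $p$, we show that for every atomless $F$ this algorithm $B_2$ satisfies
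\begin{equation}\label{e:two}
\Rev(B_2,F)=\ERM(F,1)+\E_{x\sim F}\left[\int_x^\infty\frac{x}{h^3}\bigl(R(h)-R(x)\bigr)^2\,dh\right].
\end{equation}
The last term vanishes only for equal revenue distributions, on which one sample is already optimal. So two samples are strictly better than one on every atomless distribution, regular or not, on which there is anything to gain.

Together with the negative results, Theorem~\ref{t:main} yields the following classification.

\begin{theorem}\label{t:table}
The table records whether ERM with $n$ samples is dominated, on the given class, by some randomized algorithm with $n+1$ samples.
\begin{center}
\begin{tabular}{l|cc}
Class of distributions & $n=1$ & $n\ge2$\\\hline
atomless, or atomless and regular & yes & yes\\
regular, with an atom allowed at the top & no & yes\\
arbitrary, or finitely supported & no & no
\end{tabular}
\end{center}
For every $n$, a single algorithm with $n+2$ samples dominates it on all of these classes.
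\end{theorem}

The technique behind Theorem~\ref{t:main} is not limited to one buyer.

\begin{theorem}\label{t:auction}
Fix any number of independent bidders, any downward-closed feasibility constraint, and any $n\ge1$. There is an algorithm that takes $n+1$ samples per bidder, outputs a random truthful auction, and has the following property. Whenever all value distributions are atomless, it earns at least as much as the empirical Myerson auction built from $n$ samples per bidder. It earns strictly more if, in addition, all revenue curves are strictly concave and the empirical Myerson auction has positive expected revenue.
\end{theorem}

These theorems determine when an improvement exists. We bound its size only for $n=1$, where we show that $B_2$ earns more than $0.51\cdot\OPT(F)$ on every atomless regular $F$. The main question that we leave open is whether the additional sample is needed at all in the regular case.

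\begin{openproblem}
Is there an $n$ for which ERM with $n$ samples is dominated, on atomless regular distributions, by another algorithm with $n$ samples?
\end{openproblem}

Section~\ref{s:prelim} sets up the model, and Section~\ref{s:neg} proves the three negative results. Section~\ref{s:main} presents the identity behind the positive results and derives the three theorems from it. The two constructions are analyzed in Sections~\ref{s:two} and~\ref{s:many}, and the bound of $0.51$ is calculated in the appendix.

\subsection{Further Related Work}

Work on pricing from few samples has concentrated on worst-case ratios over regular distributions. \citet{FILS15} beat one half with a single sample by randomly shading and inflating it. For two samples, \citet{DZ20} raised the guarantee proved for ERM to $0.558$, and \citet{ABB22} obtained guarantees above $0.6$. These ratios are higher than our $0.51$, but they do not give a comparison with the one-sample algorithm on each distribution. \citet{HKMV26} do study fixed distributions, and determine asymptotic rates of convergence to the optimal revenue. The empirical Myerson auction and its variants are analyzed by \citet{CR14}, \citet{DHP16}, \citet{GN17}, and \citet{GHZ19}, among others. The auctions of Section~\ref{s:many} are close to the $t$-level auctions of \citet{MR15}.

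In classification, \citet{Pestov22} and \citet{BDKMMS22} construct consistent learners whose error never increases with the sample size. Such a learner is compared exactly with itself. The learner of \citeauthor{BDKMMS22} competes with a given base algorithm only on a fraction of the sample and up to an additive error. We require an exact comparison with a given algorithm, at the cost of one sample.

In the language of statistical decision theory, Problem~1 asks whether ERM remains admissible when its competitors get an additional observation. \citet{BNS21} study ordinary admissibility of sample average optimization. For distributions on two points, our answer is a relative of the classical fact that a majority of $2j$ voters is no more accurate than a majority of $2j-1$. Our proof for general supports takes successive limits, in the manner of stepwise Bayes arguments \citep{Brown81}.

The idea that switching between two actions in proportion to an observed payoff difference gains a square is the proportional imitation rule of \citet{Schlag98}; see also \citet{BMS04}. Our algorithm with $n+2$ samples is a direct application of it. That rule spends one sample on producing a second candidate price and another on testing it. The new point in Theorem~\ref{t:main} is that a single sample can do both jobs.

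\section{Preliminaries}\label{s:prelim}

\subsection{Model and Notation}

\paragraph{Distributions and Revenues}
The buyer's value is drawn from a distribution $F$ on $(0,\infty)$, and she buys if her value is at least the price. We write $q(p)=\Pr_{v\sim F}[v\ge p]$ and $R(p)=p\,q(p)$, and we always assume that $\OPT(F)=\sup_pR(p)$ is finite. An \emph{equal revenue distribution} is one with $q(p)=\min\{1,a/p\}$ for some $a>0$.

\paragraph{Algorithms}
An algorithm $B$ with $n$ samples is a measurable, possibly randomized, map from $(0,\infty)^n$ to prices in $[0,\infty]$, where the prices $0$ and $\infty$ earn nothing. Its revenue $\Rev(B,F)$ is the expectation of $R$ at the output price, when the inputs are drawn independently from $F$. Permuting the inputs at random does not change the revenue, so we may take $B$ to be \emph{symmetric} when convenient. ERM posts the price $p$ that maximizes $p$ times the number of samples that are at least $p$. As in \citet{BGMM18}, ties are broken toward the highest price.

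\paragraph{Quantile Space and Regularity}
For $t\in(0,1)$ let $v(t)=\max\{p:q(p)\ge t\}$. If $t$ is uniform then $v(t)$ has distribution $F$. The \emph{revenue curve} is $r(t)=t\,v(t)$, and $F$ is \emph{regular} if $r$ is concave. This definition allows an atom, and we say ``atomless'' explicitly when we exclude one.

\subsection{Standard Facts on Regular Distributions}

The inequality $1/q(p)\le s$ holds for $s>1$ exactly when $p\le s\,r(1/s)$. The function $s\mapsto s\,r(1/s)$ is concave exactly when $r$ is. Hence $F$ is regular if and only if $1/q:(0,\infty)\to[1,\infty]$ is convex. We use the following consequences.
\begin{itemize}
\item The support of a regular $F$ is an interval. In its interior, $q$ is strictly decreasing and $R(p)=r(q(p))$.
\item A regular $F$ is absolutely continuous, except possibly for an atom at the top of its support.
\item For every $x>0$, the function $w\mapsto 1/R(x/w)=(w/x)/q(x/w)$ is convex.
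\end{itemize}

\section{Three Negative Results}\label{s:neg}

\subsection{Arbitrary Distributions}

The first result holds for a family of algorithms. Let $\omega:\{0,\dots,n\}\to[0,\infty)$ be nondecreasing with $\omega(0)=0<\omega(n)$. Suppose that $\omega(c)/\omega(c-1)$ is nonincreasing over those $c$ with $\omega(c-1)>0$. The corresponding \emph{score algorithm} posts the highest maximizer of $p\cdot\omega(\#\{i:v_i\ge p\})$. ERM is the case $\omega(c)=c$, and guarded ERM is the case $\omega(c)=c\cdot\one[c\ge c_0]$.

\begin{proposition}\label{p:atoms}
Let $A$ be a score algorithm with $n$ samples. Let $B$ be a symmetric algorithm with $n+1$ samples such that $\Rev(B,F)\ge\Rev(A,F)$ for every finitely supported $F$. Then on every input, the price of $B$ is distributed as the price obtained by deleting a uniformly random sample and running $A$. In particular, $\Rev(B,F)=\Rev(A,F)$ for every $F$.
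\end{proposition}

Fix values $0<a_1<\dots<a_m$. An input of $n+1$ samples from these values is described by its \emph{count vector} $s$, where $s_j$ is the number of samples equal to $a_j$. Write $S_j=s_j+\dots+s_m$, and $s(K)=\sum_{j\in K}s_j$ for $K\subseteq[m]$. Let $J(s)$ be the set of indices $j$ such that $A$ posts $a_j$ after the deletion of some sample from $s$.

The plan is to make some of the values very rare, in stages, until a single input decides the comparison between $A$ and $B$. The danger is that $A$ posts one of the rare values on that input, since $B$ could then gain by avoiding it. The following lemma shows that this can always be prevented.

\begin{lemma}\label{l:peel}
For every set $\cT$ of at least two count vectors there is $K\subseteq[m]$ such that $s(K)$ is not constant on $\cT$, and $J(s)\cap K=\emptyset$ for every $s\in\cT$ that minimizes $s(K)$.
\end{lemma}

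\begin{proof}
For an integer $c\le n$, let $\key(j,c)=(a_j\,\omega(c),\,j)$ if $c\ge1$ and $\omega(c)>0$, and let $\key(j,c)=(0,0)$ otherwise. Order keys lexicographically. If $T_j$ of the $n$ inputs of $A$ are at least $a_j$, then $A$ posts $a_j$ for the unique $j$ that maximizes $\key(j,T_j)$. The key is nondecreasing in $c$. Moreover, for $j<l$ and $c\le c'\le n$,
\begin{equation}\label{e:key}
\key(l,c-1)>\key(j,c'-1)\quad\Longrightarrow\quad\key(l,c)>\key(j,c').
\end{equation}
Indeed, the hypothesis gives $0<\omega(c-1)\le\omega(c'-1)$ and $a_l\,\omega(c-1)\ge a_j\,\omega(c'-1)$. Multiplying the latter by $\omega(c)/\omega(c-1)\ge\omega(c')/\omega(c'-1)$ gives the conclusion.

Call an index $j$ \emph{fixed} if $S_j$ is the same for all $s\in\cT$, and \emph{free} otherwise. The index $1$ is fixed, and some index is free. Let $f$ be a fixed index that maximizes $\key(f,S_f-1)$, and let $\kappa$ be this maximum. Deleting a sample of value $a_i$ from $s$ leaves $T_j=S_j-\one[j\le i]$.

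\emph{Case 1: $\key(l,S_l-1)>\kappa$ for some $l$ and some $s\in\cT$.} Take the smallest such $l$. It is free, by the choice of $\kappa$. Let $K=\{1,\dots,l-1\}$, so that $s(K)=n+1-S_l$ is not constant. A minimizer $s$ has the largest value of $S_l$, so
\[\key(l,S_l-1)>\kappa\ge\key(j,S_j-1)\qquad\text{for all }j<l.\]
Fix $j<l$ and delete a sample of value $a_i$. If $i\ge j$, then $T_j=S_j-1$ and $T_l\ge S_l-1$, so $\key(l,T_l)>\key(j,T_j)$. If $i<j$, then $T_l=S_l\le S_j=T_j\le n$, and \eqref{e:key} gives the same inequality. Hence $j\notin J(s)$.

\emph{Case 2: $\key(l,S_l-1)\le\kappa$ for all $l$ and all $s\in\cT$.} Let $l$ be the largest free index, and let $K=\{l\}$. Then $s_l=S_l-S_{l+1}$ is not constant, where $S_{m+1}=0$. A minimizer $s$ has $S_l\le S'_l-1$ for some $s'\in\cT$. After any deletion from $s$,
\[\key(l,T_l)\le\key(l,S'_l-1)\le\kappa\le\key(f,T_f).\]
Since $l\ne f$, we get $l\notin J(s)$.
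\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:atoms}]
For $\theta\in[0,\infty)^m$ let $R_j(\theta)=a_j(\theta_j+\dots+\theta_m)$. If $\theta$ is a distribution on $a_1,\dots,a_m$, then a price $p\in(a_{j-1},a_j]$ earns $(p/a_j)R_j(\theta)$, where $a_0=0$. Let $\mu_s$ be the distribution of the price of $B$ on input $s$, and put
\[b(s,j)=\int_{(a_{j-1},a_j]}\frac{p}{a_j}\,d\mu_s(p).\]
Let $e(s,j)$ be the probability that $A$ posts $a_j$ after a random deletion from $s$. Define $d(s,j)=\binom{n+1}{s_1,\dots,s_m}\bigl(b(s,j)-e(s,j)\bigr)$. Then
\begin{equation}\label{e:signs}
\sum_jd(s,j)\le0,\qquad\text{and}\qquad d(s,j)\ge0\ \text{ for }j\notin J(s).
\end{equation}
We claim that $d\equiv0$. This suffices: then $\sum_jb(s,j)=1$, so $\mu_s$ is concentrated on $a_1,\dots,a_m$ and equals $e(s,\cdot)$; and the values $a_1,\dots,a_m$ were arbitrary.

For $I\subseteq[m]$, let $\theta_I$ be $\theta$ with the coordinates outside $I$ set to zero. Write $\theta^s=\prod_j\theta_j^{s_j}$. Let $\cT$ be a nonempty set of count vectors $s$ with $d(s,\cdot)\ne0$. Call $(I,\cT)$ \emph{good} if $J(s)\subseteq I$ for all $s\in\cT$, and
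\begin{equation}\label{e:good}
\sum_{s\in\cT}\theta^s\sum_jd(s,j)R_j(\theta_I)\ge0\qquad\text{for all }\theta\in(0,\infty)^m.
\end{equation}
Suppose that $d\not\equiv0$. Take $I=[m]$, and let $\cT$ consist of all $s$ with $d(s,\cdot)\ne0$. The left side of \eqref{e:good} is homogeneous, and on probability vectors it equals the revenue of $B$ minus that of $A$. So this pair is good.

Let $(I,\cT)$ be good with $|\cT|\ge2$. Take $K$ from Lemma~\ref{l:peel}, and let $\cT'\subsetneq\cT$ be the set of minimizers of $s(K)$. In \eqref{e:good}, multiply $\theta_j$ by $\varepsilon$ for all $j\in K$, divide by $\varepsilon^{\min_{\cT}s(K)}$, and let $\varepsilon\to0$. The limit is \eqref{e:good} for $(I\setminus K,\cT')$, and by the lemma this pair is good. Repeating this step, we reach a good pair $(I,\{s\})$.

Now the linear form $L(\theta)=\sum_jd(s,j)R_j(\theta_I)$ is nonnegative on $(0,\infty)^m$. For $j\in[m]$, let $j^+$ be the least element of $I$ greater than $j$, with $1/a_{j^+}=0$ if there is none. Choose a positive $\theta^\circ$ with $\theta^\circ_j=1/a_j-1/a_{j^+}$ for $j\in I$. Then $R_j(\theta^\circ_I)=1$ for $j\in I$, and $R_j(\theta^\circ_I)=a_j/a_{j^+}<1$ for $j\notin I$. Therefore
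\[0\le L(\theta^\circ)=\sum_jd(s,j)-\sum_{j\notin I}d(s,j)\bigl(1-R_j(\theta^\circ_I)\bigr).\]
By \eqref{e:signs} and $J(s)\subseteq I$, this forces $L(\theta^\circ)=0$ and $d(s,j)=0$ for $j\notin I$. A linear form with an interior minimum vanishes identically. The forms $R_j(\theta_I)$ with $j\in I$ are linearly independent, so $d(s,\cdot)=0$, a contradiction.
\end{proof}

\subsection{Regular Distributions with an Atom}

\begin{proposition}\label{p:regular}
If an algorithm $B$ with two samples satisfies $\Rev(B,F)\ge\ERM(F,1)$ for every regular $F$, including those with an atom at the top, then equality holds for every regular $F$.
\end{proposition}

\begin{proof}
Take $B$ symmetric, and let $\mu_{x,y}$ be the distribution of its price on samples $x\le y$. For $0<a<H$ and $\lambda>0$, let $F_{a,H,\lambda}$ be the distribution on $[a,H]$ with $q(p)=a/(a+\lambda(p-a))$ on that interval. It is regular, it has a positive density on $(a,H)$ and an atom at $H$, and its revenue on $[a,H]$ is
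\[R_\lambda(p)=\left(\frac{1-\lambda}{p}+\frac{\lambda}{a}\right)^{-1}.\]

\emph{Step 1: the price lies between the samples.} For $\lambda=1$, the optimal prices are exactly those in $[a,H]$. So ERM is optimal, and $B$ must almost surely post a price in $[a,H]$. Letting $a$ range over the rationals, we see that for every $H$ and almost every $x<H$, the measure $\mu_{x,H}$ is supported on $[x,H]$. Safety on point masses gives $\mu_{H,H}=\delta_H$. By Fubini's theorem, under every regular distribution the price almost surely lies between the two samples.

\emph{Step 2: its mean reciprocal is determined.} If $\mu_{x,y}$ is supported on $[x,y]$, let
\[\eta(x,y)=\int\frac{d\mu_{x,y}(p)}{p}-\frac12\left(\frac1x+\frac1y\right),\]
and otherwise let $\eta(x,y)=0$. Fix $a$ and $H$, and let $\lambda\to1$. Uniformly on $[a,H]$ we have $R_\lambda(p)=a+(\lambda-1)(a^2/p-a)+O((\lambda-1)^2)$. The law of the samples changes by $O(|\lambda-1|)$ in total variation. Hence
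\[\Rev(B,F_{a,H,\lambda})-\ERM(F_{a,H,\lambda},1)=(\lambda-1)\,a^2\,\E[\eta]+O\bigl((\lambda-1)^2\bigr),\]
where the expectation is over two samples from $F_{a,H,1}$. The left side is nonnegative on both sides of $\lambda=1$, so $\E[\eta]=0$. With $\varphi_a(y)=\int_a^y\eta(x,y)x^{-2}\,dx$, this reads
\[\int_a^H\frac{\varphi_a(y)}{y^2}\,dy+\frac{\varphi_a(H)}{H}=0\qquad\text{for all }H>a.\]
The function $\varphi_a$ is bounded, so Gr\"onwall's inequality gives $\varphi_a(H)=0$ for all $H>a$. Differentiating in $a$, we get that for every $H$, $\eta(x,H)=0$ for almost every $x<H$.

\emph{Step 3: convexity.} Take $\lambda=2$, for which $R_\lambda(p)$ is a strictly convex function of $1/p$. By the first two steps, almost surely $\int R_\lambda\,d\mu_{x,y}\le\frac12(R_\lambda(x)+R_\lambda(y))$, with equality only if $\mu_{x,y}=\frac12\delta_x+\frac12\delta_y$. Safety forces equality almost surely. Thus for every $H$ and almost every $x<H$ we have $\mu_{x,H}=\frac12\delta_x+\frac12\delta_H$. By Fubini's theorem again, under every regular distribution $B$ posts a uniformly chosen sample, and so earns $\ERM(F,1)$.
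\end{proof}

\subsection{Deterministic Algorithms}

\begin{proposition}\label{p:det}
Let $B$ be a deterministic algorithm with any fixed number $N$ of samples. If $\Rev(B,F)\ge\ERM(F,n)$ for every finitely supported $F$, then $\Rev(B,F)=\ERM(F,n)$ for every atomless $F$.
\end{proposition}

\begin{proof}
Let $m=\max\{N,n\}+1$, and let $0<a_1<\dots<a_m$ be algebraically independent over $\mathbb{Q}$. Parametrize the distributions on these values by $q_j=\Pr[v\ge a_j]$ for $j\ge2$. At the interior point $q^\circ_j=a_1/a_j$, the optimal prices are exactly $a_1,\dots,a_m$, so ERM is optimal. Hence $B$ posts one of these values on every input drawn from them.

Let $\pi_j$ be the probability that $B$ posts $a_j$, minus the probability that ERM does. Both algorithms are deterministic, so $\pi_j$ is a polynomial in $q_2,\dots,q_m$ with integer coefficients. The gain of $B$ is $\sum_{j\ge2}\pi_j\cdot(a_jq_j-a_1)$. It is nonnegative and vanishes at $q^\circ$, so its partial derivatives $a_j\pi_j(q^\circ)$ vanish there. The coordinates of $q^\circ$ are algebraically independent, so $\pi_j\equiv0$ for all $j\ge2$. Thus the gain is zero for every distribution on $a_1,\dots,a_m$.

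Let $\phi(v_1,\dots,v_m)$ be the payment of a buyer with value $v_m$ when $B$ is run on $v_1,\dots,v_N$, minus her payment when ERM is run on $v_1,\dots,v_n$. The gain is $\E[\phi]$, a homogeneous polynomial of degree $m$ in the probabilities of $a_1,\dots,a_m$. The coefficient of the product of these probabilities is the sum of $\phi$ over all orderings of $a_1,\dots,a_m$, so this sum is zero. Finally, $m$ independent draws from an atomless distribution are almost surely algebraically independent. Hence $\E[\phi]=0$ under every such distribution.
\end{proof}

\section{Main Result}\label{s:main}

The positive results rest on one observation. The derivative of the revenue $R(p)=p\,q(p)$ is the signed measure $dR=q(p)\,dp-p\,dF(p)$. A single sample $y$ provides an unbiased estimate of it, namely Lebesgue measure on $(0,y]$ minus a mass of $y$ at the point $y$. Suppose that we restrict this estimate to an interval $[x,h)$, add it to the distribution of our price, and restore the total mass at the point $x$. The expected revenue then changes by $\int_x^h(R-R(x))\,dR$, which by the chain rule is half of a square.

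For this to describe an algorithm, we must have probability to give up at the points $x$ and $y$. This is what the additional sample provides. It can take the place of any original sample, so we may start from a fair lottery between using $x$ and using $y$.

\subsection{The Identity}

We include two parameters $\alpha$ and $\beta$ that are needed only for several bidders. In the description above, $\alpha=1$ and $\beta=0$.

\begin{definition}\label{d:tau}
For $0<x<h$, $y>0$, and real $\alpha,\beta$, define signed measures on $[x,h)$ by
\[\sigma(dp)=\alpha\,\one[p\le y]\,dp-(\alpha y-\beta)\,\one[x\le y<h]\,\delta_y(dp),\qquad
\tau_{x,h}(y,\alpha,\beta)=\sigma-\sigma\bigl([x,h)\bigr)\,\delta_x.\]
\end{definition}

The measure $\tau_{x,h}(y,\alpha,\beta)$ has total mass zero, and it vanishes if $y\le x$. For $y>x$, its mass at $x$ is $\alpha x-\beta$ if $y<h$, and $-\alpha(h-x)$ if $y\ge h$.

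\begin{lemma}\label{l:square}
Suppose that $F$ has no atom in $[x,h)$. Let $y\sim F$, and let $(\alpha,\beta)$ be a bounded random pair, independent of $y$, with mean $(\bar\alpha,\bar\beta)$. Put $\Psi(p)=(\bar\alpha p-\bar\beta)\,q(p)$. Then
\[\E\left[\int\Psi\,d\tau_{x,h}(y,\alpha,\beta)\right]=\frac12\bigl(\Psi(h)-\Psi(x)\bigr)^2.\]
\end{lemma}

\begin{proof}
On $[x,h]$ we have $q(p)=q(x)-F([x,p))$, so $\Psi$ is continuous and of bounded variation there. By independence and the product rule, the mean of $\sigma$ is the measure
\[\bar\alpha\,q(p)\,dp-(\bar\alpha p-\bar\beta)\,dF(p)=d\Psi(p)\qquad\text{on }[x,h).\]
Since $\int\Psi\,d\tau=\int(\Psi-\Psi(x))\,d\sigma$, the expectation equals $\int_{[x,h)}(\Psi-\Psi(x))\,d\Psi$. The chain rule for continuous functions of bounded variation completes the proof.
\end{proof}

At an atom, the chain rule would subtract half of the squared jump of $\Psi$. Proposition~\ref{p:atoms} shows that no other construction can avoid this obstruction.

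\subsection{Two Samples}

In Section~\ref{s:two} we average Lemma~\ref{l:square} over $h$ to obtain the algorithm $B_2$ of the introduction.

\begin{lemma}\label{l:two}
For every atomless $F$, the algorithm $B_2$ satisfies \eqref{e:two}. Consequently $\Rev(B_2,F)>\ERM(F,1)$, unless $F$ is an equal revenue distribution, in which case both equal $\OPT(F)$. If $F$ is atomless and regular, then $\Rev(B_2,F)>0.51\cdot\OPT(F)$.
\end{lemma}

\subsection{Any Number of Samples and Bidders}

Consider $k$ bidders with independent values drawn from $F_1,\dots,F_k$, and a family of feasible sets of winners. A sample is now a draw from $F=F_1\times\dots\times F_k$. Given $n$ samples, let $p_{i,1}\le\dots\le p_{i,n}$ be the sampled values of bidder $i$, and let $p_{i,0}=0$. The \emph{level} of her bid is the number of her sampled values that are at most the bid.

A \emph{table} maps each profile of levels to a feasible set, in such a way that a winner keeps winning when her level rises. A table and the samples define a truthful auction. In it, a winner $i$ pays $p_{i,\ell}$, where $\ell$ is the least level at which she wins given the levels of the others.

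\begin{definition}
A \emph{threshold algorithm} outputs the auction defined by its samples and a table, where the table is a function of the signs of finitely many fixed linear forms in the $kn$ sampled values.
\end{definition}

ERM is a threshold algorithm with $k=1$, since it compares integer multiples of its samples. So is the \emph{empirical Myerson auction} for a downward-closed constraint. This auction excludes bidders of level $0$ and rounds the other bids down to sampled values. It then selects a feasible set with the largest total ironed virtual value under the empirical distributions, breaking ties by a fixed order on sets. Each ironed virtual value is a slope of the concave hull of an empirical revenue curve. It is therefore one of finitely many linear forms in the samples, and is selected by comparisons among such forms.

\begin{lemma}\label{l:many}
Let $A$ be a threshold algorithm with $n$ samples.
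\begin{enumerate}
\item There is an algorithm $B$ with $n+1$ samples, whose output is a random truthful auction, such that $\Rev(B,F)\ge\Rev(A,F)$ whenever all $F_i$ are atomless. The inequality is strict if all the revenue curves are strictly concave and $\Rev(A,F)>0$.
\item If $A$ is ERM and $n\ge2$, there is a pricing algorithm $B'$ with $n+1$ samples such that $\Rev(B',F)\ge\ERM(F,n)$ whenever $F$ has no atom except possibly at the top of its support. The inequality is strict if $F$ is regular and $\ERM(F,n)<\OPT(F)$.
\end{enumerate}
\end{lemma}

The proof, given in Section~\ref{s:many}, applies Lemma~\ref{l:square} to one threshold at a time, over an interval on which the table does not change. For the second part we use only intervals that lie below another sample, and that therefore miss the top atom. Such intervals exist exactly when $n\ge2$, which explains the middle row of Theorem~\ref{t:table}.

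\subsection{Two Additional Samples}

With two additional samples, the proportional rule of \citet{Schlag98} handles all distributions.

\begin{lemma}\label{l:plus2}
For every $n$ there is an algorithm $B''$ with $n+2$ samples such that $\Rev(B'',F)\ge\ERM(F,n)$ for every $F$, with strict inequality whenever $\ERM(F,n)<\OPT(F)$.
\end{lemma}

\begin{proof}
Call the samples $v_1,\dots,v_n,v_1',z$. Let $P$ be the price of ERM on $v_1,\dots,v_n$, and let $P'$ be its price when $v_1$ is replaced by $v_1'$. Post $P$ with probability
\[\frac12+\frac{P\cdot\one[z\ge P]-P'\cdot\one[z\ge P']}{2\max\{P,P'\}},\]
and post $P'$ otherwise. Averaging over $z$ first gives
\[\Rev(B'',F)=\ERM(F,n)+\E\left[\frac{(R(P)-R(P'))^2}{2\max\{P,P'\}}\right].\]
Suppose that the last term is zero. Then, by the symmetry of ERM, resampling any one input almost surely leaves $R(P)$ unchanged. Resampling the inputs one at a time shows that $R(P)$ equals an independent copy of itself, so it is almost surely constant.

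Now fix $p$ with $q(p)>0$ and $\varepsilon\in(0,1)$, and write $v_i=v(t_i)$ with $t_i$ uniform. With positive probability, all $t_i$ lie in $((1-\varepsilon)q(p),q(p))$. On this event every sample has $v_i\ge p$ and $q(v_i)\ge t_i$, so $R(P)\ge(1-\varepsilon)R(p)$. Hence the constant is $\OPT(F)$.
\end{proof}

\subsection{Completing the Proofs of Theorems~\ref{t:main}--\ref{t:auction}}

Theorem~\ref{t:main} follows from Lemma~\ref{l:two} for $n=1$, and from the second part of Lemma~\ref{l:many} for $n\ge2$. Theorem~\ref{t:auction} is the first part of Lemma~\ref{l:many}, applied to the empirical Myerson auction.

For Theorem~\ref{t:table}, note that each class contains a distribution on which ERM is not optimal: either the uniform distribution on $(0,1)$, or a distribution on two values with unequal revenues. The positive entries then follow from Theorem~\ref{t:main}, and the claim about $n+2$ samples follows from Lemma~\ref{l:plus2}. The negative entries are Propositions~\ref{p:atoms} and~\ref{p:regular}. \qed

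\section{Two Samples: Proof of Lemma~\ref{l:two}}\label{s:two}

For $x,y>0$ define the signed measure
\[D(x,y)=\int_x^\infty\tau_{x,h}(y,1,0)\,\frac{x}{h^3}\,dh.\]
The total variation of $\tau_{x,h}(y,1,0)$ is at most $4h$, and $R$ is bounded. So the integral converges, and the exchanges of integration below are justified.

The measure $D(x,y)$ is zero for $y\le x$. Let $y>x$ and $u=x/y$. Since $\int_p^\infty xh^{-3}\,dh=x/(2p^2)$, the measure $D(x,y)$ has density $x/(2p^2)$ on $(x,y)$, of total mass $(1-u)/2$. Its mass at $y$ is $-y\cdot x/(2y^2)=-u/2$. Its total mass is zero, so its mass at $x$ is $u-\frac12$.

It follows that $\frac12\delta_x+\frac12\delta_y+D(x,y)$ puts mass $u$ on $x$, mass $(1-u)/2$ on $y$, and mass $(1-u)/2$ on a price whose reciprocal is uniform on $[1/y,1/x]$. This is the algorithm $B_2$. In terms of the unsorted samples $v_1,v_2$, its price has distribution
\[\tfrac12\delta_{v_1}+\tfrac12\delta_{v_2}+D(v_1,v_2)+D(v_2,v_1).\]
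The first two terms contribute $\ERM(F,1)$ to the revenue. By Lemma~\ref{l:square} with $\Psi=R$, each of the last two contributes half of the last term in \eqref{e:two}. This proves \eqref{e:two}.

Suppose that the last term in \eqref{e:two} is zero. Since $R$ is continuous, it is then constant on $[x,\infty)$ for $F$-almost every $x$. Hence $R$ equals a positive constant $a$ at all prices above the bottom of the support. This means that $q(p)=\min\{1,a/p\}$, and then every sample is an optimal price.

The bound of $0.51$ is derived from \eqref{e:two} in Appendix~\ref{s:calc}. \qed

\section{Any Number of Samples and Bidders: Proof of Lemma~\ref{l:many}}\label{s:many}

\paragraph{Moving One Threshold}
Choose a bidder $i$ and an index $j\in[n]$ uniformly at random. Let $x_1$ and $x_2$ be the values of bidder $i$ in samples $j$ and $n+1$. Let $z_{-i}$ be the values of the other bidders in sample $n+1$. Let $T$ consist of the $kn-1$ values in the first $n$ samples other than $x_1$, and let $W$ be their sum. Given $i$, $j$, and $T$, the variables $x_1$, $x_2$, and $z_{-i}$ are independent, and $x_1,x_2\sim F_i$.

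For $p>0$, let $M_p$ be the auction that $A$ outputs when $T$ is completed with the value $p$, and let $\Phi(p)$ be its expected revenue under $F$. Both $M_{x_1}$ and $M_{x_2}$ are distributed as the output of $A$. Also $0\le\Phi\le\sum_{i'}\OPT(F_{i'})$, because each bidder faces a price that does not depend on her own value.

Each linear form used by $A$ is affine in $p$. Let $Z$ be the finite set consisting of the roots of those forms that are not constant in $p$, together with the values of bidder $i$ in $T$. On each component of $(0,\infty)\setminus Z$, the table is constant, and so is the rank $\ell_0$ of $p$ among the sampled values of bidder $i$.

Fix such a component, and fix bids $b_{-i}$ of the other bidders. Let $\pi(\ell)\in[0,W]$ be their total payment when bidder $i$ has level $\ell$. It does not depend on $p$. When bidder $i$ bids $b_i$, the others pay
\[\pi(0)+\sum_{\ell=1}^n\bigl(\pi(\ell)-\pi(\ell-1)\bigr)\,\one[b_i\ge p_{i,\ell}].\]
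Bidder $i$ herself pays $p_{i,\ell^*}\one[b_i\ge p_{i,\ell^*}]$, where $\ell^*$ is her least winning level, and pays nothing if there is no such level. Since $p_{i,\ell_0}=p$, the revenue of $M_p$ is a term that does not depend on $p$, plus
\[(\alpha p-\beta)\,\one[b_i\ge p],\qquad\text{where }\alpha=\one[\ell^*=\ell_0]\text{ and }\beta=\pi(\ell_0-1)-\pi(\ell_0).\]
The pair $(\alpha,\beta)$ depends on the bids only through $b_{-i}$, and $|\beta|\le W$. Let $(\bar\alpha,\bar\beta)$ be its mean when $b_{-i}$ is drawn from the value distributions of the other bidders. On the component we then have
\begin{equation}\label{e:phi}
\Phi(p)=\text{const}+(\bar\alpha p-\bar\beta)\,q_i(p),
\end{equation}
where $q_i(p)=\Pr_{v\sim F_i}[v\ge p]$.

\paragraph{The Algorithms}
For the algorithm $B$, call $x$ \emph{active} if $x\notin Z$. For the algorithm $B'$, require in addition that some value of bidder $i$ in $T$ exceeds $x$. For an active $x$, let $x^+$ be the smaller of $2x$ and the next point of $Z$ above $x$, if there is one. Let $h$ be uniform on $(x,x^+)$, and define
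\[D(x,y)=\frac{1}{4x+2W}\,\E_h\bigl[\tau_{x,h}(y,\alpha,\beta)\bigr],\]
where $(\alpha,\beta)$ is computed for the component of $x$ and the bids $b_{-i}=z_{-i}$. For an inactive $x$, let $D(x,y)=0$. The algorithm outputs $M_p$, where $p$ is drawn from
\[\mu=\tfrac12\delta_{x_1}+\tfrac12\delta_{x_2}+D(x_1,x_2)+D(x_2,x_1).\]

We check that $\mu$ is a probability measure. Its total mass is $1$, and at most one of the two terms $D$ is nonzero. The measure $\tau_{x,h}(y,\alpha,\beta)$ consists of a nonnegative density and of masses at $x$ and $y$. Since $h<2x$, each of these two masses has absolute value at most $2x+W$. After division by $4x+2W$, each is covered by the mass $\frac12$ already present at that point. Note also that if $A$ is ERM, then every $M_p$ is a posted price.

\paragraph{The Gain}
Under the hypotheses of either part of the lemma, $F_i$ almost surely has no atom in $[x,h)$ when $x$ is active. In the first part there are no atoms. In the second part, $h$ is below a sampled value, and hence below the top of the support.

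Condition on $i$, $j$, $T$, $x_1$, and $h$. We apply Lemma~\ref{l:square} with $x=x_1$ and $y=x_2$, using that $(\alpha,\beta)$ is a function of $z_{-i}$ and hence independent of $y$. The constant in \eqref{e:phi} does not matter, because $\tau$ has total mass zero. The term $D(x_2,x_1)$ contributes the same amount by symmetry. Hence the gain of the algorithm over $A$ is
\begin{equation}\label{e:gain}
\E\left[\one[x_1\text{ is active}]\cdot\frac{\bigl(\Phi(h)-\Phi(x_1)\bigr)^2}{4x_1+2W}\right]\ge0.
\end{equation}

\paragraph{Strictness in the First Part}
Suppose that $\Rev(A,F)>0$. Then with positive probability some bidder pays one of her sampled values, so with positive probability the component of $x_1$ has $\bar\alpha>0$. Almost surely, $x_1$ is active and lies in the interior of the support of $F_i$. On these events, if $\Phi$ were constant on $[x_1,x_1^+)$, then by \eqref{e:phi} the function $\bar\alpha\,r_i(t)-\bar\beta t$ would be constant on a nondegenerate interval of quantiles, where $r_i$ is the revenue curve of $F_i$. This contradicts strict concavity. As $\Phi$ is continuous on $[x_1,x_1^+)$, the expectation in \eqref{e:gain} is positive.

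\paragraph{Strictness in the Second Part}
Let $F$ be regular with $\ERM(F,n)<\OPT(F)$. Then $R$ is not constant on the interior of the support, since otherwise every sample would be an optimal price. By the concavity of $r$, there is an open interval $U$ inside the support on which $R$ is strictly monotone. Shrink $U$ so that the ratio of its endpoints is less than $n/(n-1)$. When all $n$ samples lie in $U$, ERM posts the lowest one.

With positive probability, $x_1$ and all the values in $T$ lie in $U$, the value $x_1$ is strictly the lowest of them, and $x_1\notin Z$. On this event $x_1$ is active, because $n\ge2$. Moreover, $[x_1,x_1^+)\subseteq U$, and $M_p$ posts the price $p$ throughout this interval. So $\Phi(h)-\Phi(x_1)=R(h)-R(x_1)\ne0$, and the expectation in \eqref{e:gain} is positive. \qed

\appendix

\section{Calculation Omitted from the Proof of Lemma~\ref{l:two}}\label{s:calc}

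Let $F$ be atomless and regular. The algorithm $B_2$ commutes with scaling, so we may assume that $\OPT(F)=1$. Extend $r$ continuously to $[0,1]$, and choose $t_*$ with $r(t_*)=1$. Substituting $x=v(t)$ and $h=x/w$ in \eqref{e:two} gives
\[\Rev(B_2,F)=\int_0^1\bigl(r(t)+\gamma(t)\bigr)\,dt,\qquad\gamma(t)=\frac{t}{r(t)}\int_0^1w\,\Bigl(R\bigl(v(t)/w\bigr)-r(t)\Bigr)^2dw.\]

\paragraph{Quantiles $t<t_*$}
Let $p=v(t)/w$ and $s=q(p)\le t$. Since $r$ is nondecreasing on $[0,t_*]$, we have $R(p)\le r(s)\le r(t)$. Hence $s=R(p)/p\le wt$. By concavity, for almost every $t$,
\[R(p)\le r(wt)\le r(t)-(1-w)\,t\,r'(t).\]
Using $r(t)\le1$, $r'(t)\ge0$, and $\int_0^1w(1-w)^2\,dw=\frac1{12}$, we get
\[\gamma(t)\ge\frac{t^3\,r'(t)^2}{12}\ge\frac{t^3}{12}\left(\frac{2r'(t)}{t_*}-\frac1{t_*^2}\right).\]
Integrating by parts, and then using $r(t)\ge t/t_*$,
\begin{equation}\label{e:left}
\int_0^{t_*}(r+\gamma)\,dt\ge\frac{7t_*^2}{48}+\int_0^{t_*}r(t)\left(1-\frac{t^2}{2t_*}\right)dt\ge\frac{t_*}{2}+\frac{t_*^2}{48}.
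\end{equation}

\paragraph{Quantiles $t>t_*$}
Let $\Delta=1-r(t)$. Concavity gives $\Delta\le(t-t_*)/(1-t_*)$. The function $g(w)=r(t)/R(v(t)/w)$ is convex, and $g(1)=1$. It takes the value $1-\Delta$ at $w_*=r(t)\,t_*/t$, in the sense of a limit if $t_*=0$. So for $w=1-z(1-w_*)$ with $z\in(0,1)$ we have $g(w)\le1-\Delta z$, that is,
\[R\bigl(v(t)/w\bigr)-r(t)\ge r(t)\,\frac{\Delta z}{1-\Delta z}.\]
Also $w\ge1-z$, and $t(1-w_*)=(t-t_*)+\Delta t_*\ge\Delta$. Therefore
\[\gamma(t)\ge\Delta^3(1-\Delta)\int_0^1\frac{z^2(1-z)}{(1-\Delta z)^2}\,dz
=\Delta^3(1-\Delta)\sum_{j\ge0}\frac{(j+1)\,\Delta^j}{(j+3)(j+4)}\ge\frac{\Delta^3-\Delta^9}{12},\]
because the first six coefficients of the series are at least $\frac1{12}$. The function $\xi(\Delta)=1-\Delta+(\Delta^3-\Delta^9)/12$ is decreasing on $[0,1]$. Using the upper bound on $\Delta$ once more,
\begin{equation}\label{e:right}
\int_{t_*}^1(r+\gamma)\,dt\ge(1-t_*)\int_0^1\xi(\Delta)\,d\Delta=(1-t_*)\left(\frac12+\frac1{80}\right).
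\end{equation}

Adding \eqref{e:left} and \eqref{e:right} gives
\[\Rev(B_2,F)\ge\frac12+\frac{1-t_*}{80}+\frac{t_*^2}{48}.\]
The right side is smallest at $t_*=0.3$, where it equals $0.510625$. \qed

\end{document}
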